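# Training on Pre-Fixed Randomness Cannot Shrink a Derandomized Ensemble in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized robust classifier with advantage $\eta$ can be derandomized by a majority vote over $O(\log|\mathcal A|/\eta^2)$ fixed seeds, where $\mathcal A$ is the perturbation set. Ahmadi, Bhandari, Blum, Dan and Jain proved this and asked what is gained by training the voters on those seeds, as their experiments do with random projection filters.

We determine the worst-case answer, up to polylogarithmic factors, for filters that keep a constant fraction of the $d$ input dimensions. We construct a task on which one freshly drawn filter has advantage $\eta$ against $\ell_2$ perturbations of radius $\rho$. On this task, every vote of $t\ge1/\eta^2$ models has robust loss at least $1/2-o(1)$ at radius $\tilde O(\rho\eta\sqrt{t/d})$. This holds for jointly trained models of unlimited size, even if their filters are learned too. Keeping half the radius therefore takes $\tilde\Omega(d/\eta^2)$ models, even when two filters already determine the input. A matching upper bound holds for every task.

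## 1 Introduction and Related Work

Many defenses against adversarial examples apply a random transformation before classifying. The random projection filters of Dong and Xu (2023) are one example. Such a defense relies on the adversary not knowing the seed, and its predictions can change from run to run.

Ahmadi et al. (2024, Section 3) give a general way to remove the randomness. Suppose the classifier errs with probability at most $1/2-\eta$ on each allowed perturbation. Then a majority over $t=O(\eta^{-2}\log(|\mathcal A|/\delta))$ fixed seeds has robust loss at most $\delta$, with probability $1-\delta$. For a finely discretized ball in $\mathbb R^d$, this means $\tilde O(d/\eta^2)$ models. Their experiments use only eleven models, each trained on its own fixed filters. They ask whether a variant of their theorem can capture the benefit of such training.

**Why training might help.** The usual lower bound for voting treats each voter as a noisy bit. A voter that sees a projection onto $d/2$ dimensions has far more to work with. Two such projections determine the input, and jointly trained voters can cancel each other's errors. In fact, two models that are individually no better than chance can have a robustly accurate average (Proposition 3). So it is not enough to bound what each model knows about the label.

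**Our Contributions.**

- We show that $\tilde\Omega(d/\eta^2)$ models can be necessary under any form of training. With fewer, the ensemble is essentially no more robust than a constant classifier. The task has bounded support, and its perturbation sets are Euclidean balls. [Section 2, Theorem 1]
- We determine the tradeoff between size and radius. For $1/\eta^2\lesssim t\lesssim d/\eta^2$, the fraction of the radius that $t$ averaged models can always retain is $\tilde\Theta(\eta\sqrt{t/d})$. [Theorems 1 and 2]
- We give a task on which joint training beats every classifier that uses one fresh filter. A positive theory of such training is thus possible, but it needs assumptions on the task. [Section 3, Proposition 3]

Proofs omitted from the main text appear in Appendix A.

**Further related work.** Levine and Feizi (2021) derandomize $\ell_1$ smoothing, and Lucas et al. (2023) evaluate defenses with fixed seeds. Gnecco Heredia et al. (2023) show that some deterministic binary classifier matches any randomized one, with no bound on its size. Freund (1995) lower bounds the number of voters when a weak learner supplies them. Montasser (2026) lower bounds the number of calls to a robust ERM oracle, and Bubeck and Sellke (2021) lower bound parameter counts. In our setting the learner knows the distribution and has unlimited parameters. We know of no earlier superconstant lower bound there for filters of rank $\Theta(d)$.

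Our proof uses several known ideas. Densities that are invisible to finitely many projections are the *ghosts* of tomography (Logan, 1975). Daniely (2017) used the large dimension of high-degree polynomial spaces against sums of one-dimensional ridge functions. Our second-moment calculation adapts the one for spiked tensors (Montanari et al., 2015). Gheissari and Jagannath (2019) applied the Bakry–Émery criterion to spherical spin glasses, and Mahloujifar et al. (2019) derived attacks from concentration of measure. The new step is to construct, for arbitrary filters, ghosts that the adversary can reach from *every* non-negligible set of clean examples.

## 2 A Lower Bound for Trained Ensembles

### 2.1 Problem Setup

**Filters.** Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,+1\}$, and let $B(x,r)$ be the open Euclidean ball. A *filter* is an orthogonal projection $P$ of rank $k$. A random filter has a uniformly random range, so it reveals the same information as a $k\times d$ Gaussian matrix. This idealizes a random first layer. We take $k<d$, since one unrestricted model behind an injective layer can compute anything.

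A *fresh-filter classifier* predicts from $(Px,P)$ and its own coins, drawing a new random $P$ for each input. It has *advantage $\eta$ at radius $\rho$* on $(x,y)$ if it errs with probability at most $1/2-\eta$ at every $x'\in B(x,\rho)$.

**Definition 1 (Ensemble).** An ensemble of size $t$ is a function
$$V(x)=\frac1t\sum_{i=1}^t g_i(P_ix),$$
where the $P_i$ are filters and the *heads* $g_i:\mathbb R^d\to[-1,1]$ are arbitrary measurable functions.

Every linear map of rank at most $k$ factors through a filter. The definition therefore covers all first layers of that rank, whether fixed or learned.

**Loss Function.** The robust loss at radius $r$ and margin $\theta>0$ is
$$L_{r,\theta}(V)=\Pr_{(x,y)\sim\mathcal D}\big[\exists x'\in B(x,r):\ yV(x')<\theta\big].$$
Consider a majority of $\pm1$ votes $g_i$, with ties broken toward $+1$. The heads $(g_i+\frac1{2t})/2$ give the same predictions and satisfy $|V|\ge1/(4t)$ everywhere. So for $\theta\le1/(4t)$, $L_{r,\theta}$ is the ordinary robust loss of the vote. Polynomially bounded integer weights are handled in the same way.

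### 2.2 Main Result

**Theorem 1 (Lower bound under arbitrary training).** *For every integer $b\ge1$ there is a constant $K$ such that the following holds for all large $d$. Let $d/10\le k\le9d/10$, $d^{-b}\le\eta\le1/4$ and $\theta=d^{-2b-2}$. There are a radius $\rho\ge(\log d)^{-8}$ and a distribution $\mathcal D$ with inputs of norm at most $41$ such that:*

1. *Some fresh-filter classifier has advantage $\eta$ at radius $\rho$ on every example. For $\eta=1/4$, its error probability is $d^{-\Omega(\log d)}$ at every perturbed input.*
2. *For every $t\ge1$, every ensemble $V$ of size $t$ satisfies*
$$L_{r_t,\theta}(V)\ge\frac12-\frac3d,\qquad\text{where } r_t=(\log d)^K\sqrt{\frac{1+\eta^2t}{d}}.$$
*The same bound holds for the ordinary robust loss of every majority vote of size $t$.*

In particular, loss $0.49$ at radius $\rho/2$ requires $t\ge d/(\eta^2\operatorname{polylog}d)$. Taking $\eta=1/4$, a classifier with vanishing distributional adversarial loss can need $\tilde\Omega(d)$ trained models to derandomize.

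Below, $c,C>0$ are constants that depend only on $b$, and $d$ is large.

### 2.3 The Hard Task

Put $\alpha=k/d$, and let $p$ be the largest integer with $\alpha^pd\ge\eta^2p^{16}$. Then
$$p=\Theta(\log d),\qquad \eta^2p^{16}\le\alpha^pd\le C\eta^2p^{16}.\tag{1}$$
Set
$$\lambda=\sqrt d/p^4,\qquad\rho=p^{-7},\qquad j=8b+16,\qquad K=j.$$

Let $\nu$ be the uniform probability measure on the unit sphere, and let $\|\cdot\|_\infty$ be the supremum norm there. Draw $J\in(\mathbb R^d)^{\otimes p}$ with independent $N(0,1)$ entries. For $y=\pm1$ define
$$H(x)=\langle J,x^{\otimes p}\rangle,\qquad f_y=e^{y\lambda H-\lambda^2/2},\qquad Z_y=\int f_y\,d\nu,\qquad d\mu_y=\frac{f_y}{Z_y}\,d\nu.$$
The distribution $\mathcal D_J$ draws a uniform label $y$, and then draws $x$ from $\mu_y$ conditioned on $yH(x)\ge\lambda/2$. The final task will be a mixture of translated copies of this one.

Let $\Phi(x)=\mathbb E_PH(Px)$ and $a_p=\mathbb E_P\|Pe_1\|^{2p}$. Jensen's inequality gives $a_p\ge\alpha^p$.

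**Lemma 1.** *With probability $1-o(1)$, the tensor $J$ is* regular, *meaning that*

- (R1) $\|H\|_\infty\le p\sqrt d$;
- (R2) $\|\Phi-a_pH\|_\infty\le Cp^2a_p$;
- (R3) $1/2\le Z_y\le2$ *and* $\mu_y(yH\ge\lambda/2)\ge1/2$ *for both labels.*

The fresh-filter classifier evaluates $H$ at the projected input. Its signal is about $\alpha^p\lambda$ and its noise is about $\alpha^{p/2}$. Our choice of $p$ makes their ratio exceed $\eta$.

**Lemma 2.** *Let $J$ be regular. Some fresh-filter classifier has advantage at least $3\eta/2-Ce^{-cp^2}$ at radius $\rho$ on every example of $\mathcal D_J$. For $\eta=1/4$, its error probability is at most $2e^{-cp^2}$.*

### 2.4 Hiding the Label from Fixed Filters

One filter sees roughly an $\alpha^p$ fraction of the coefficients of $H$. We remove the part seen by any of the $t$ filters and rebuild the two class densities from the remainder. Through each filter, both rebuilt densities look uniform. If little was removed, they also stay near the true classes.

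For the next two lemmas, fix $t\le d/\eta^2$ and filters $P_1,\dots,P_t$. Put $r=r_t$, $T=dr^2/16$ and $\kappa=\theta/(32d)$. Call an ensemble *close* if its filters are $O_iP_iO_i^\top$ for orthogonal matrices with $\|O_i-I\|_{\rm op}\le\kappa$.

**Lemma 3 (Ghosts).** *With probability at least $1-1/d$ over $J$, there are functions $w_{\pm1}\ge0$ on the sphere such that, for both labels:*

- (a) $\left|\int V\,(w_y-1)\,d\nu\right|\le\theta/4$ *for every close ensemble $V$;*
- (b) $\int_Fw_y\,d\nu\le\theta/16+e^T\int_Ff_y\,d\nu$ *for every measurable set $F$.*

Part (a) alone would force only an inverse-polynomial error rate, because rare large mistakes can offset many small correct margins. Part (b) and concentration of measure rule this out.

**Lemma 4.** *Suppose $J$ is regular and satisfies the conclusion of Lemma 3. Then every close ensemble has $L_{r,\theta}\ge1/2-1/d$ on $\mathcal D_J$.*

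These lemmas treat filters chosen independently of $J$. To handle learned filters, we mix polynomially many independent copies of the task and take a union bound over a net of filters. Appendix A.6 carries this out and proves Theorem 1.

## 3 Derandomization with Trained Heads

The next theorem shows that Theorem 1 is tight. It replaces $\log|\mathcal A|$, which is infinite for a ball, by $dr^2/\rho^2$. Part (a) is a Gaussian PAC-Bayes argument in the style of Langford and Shawe-Taylor (2002). Part (b) applies the argument of Ahmadi et al. to a net.

**Theorem 2 (Upper bound for every task).** *Suppose a fresh-filter classifier has advantage $\eta\ge4e^{-d/2}$ at radius $\rho$ on all but an $\epsilon$ fraction of the examples. Draw $t$ independent random filters. In each case below, heads can be chosen so that the conclusion holds with probability at least $1-\delta$.*

- (a) *If $r\le\rho/2$ and $t\ge\eta^{-2}\big(16dr^2/\rho^2+4\log(1/\delta)\big)$, then $L_{r,\eta/2}(V)\le\epsilon+\delta$.*
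- (b) *If $t\ge\eta^{-2}\big(2d\log(1+8\sqrt d/\eta)+4\log(1/\delta)\big)$, then a majority of $\pm1$ heads has robust loss at most $\epsilon+\delta$ at radius $\rho/2$.*

Each of these heads depends only on its own filter. In the worst case, then, joint training and learned filters together gain at most a polylogarithmic factor. On particular tasks they can gain much more.

**Proposition 3 (Joint training can help).** *Let $d/2\le k<d$ and $x=ye_1+\sigma z$, where $y$ is uniform and $z$ is standard Gaussian on $e_1^\perp$. As $\sigma\to\infty$, the best clean error of a fresh-filter classifier tends to $1/2$. However, for almost every pair of filters and every $\delta>0$, two heads achieve $L_{1/2,\theta}\le\delta$ for a margin $\theta>0$ independent of $\sigma$.*

**Conclusion.** For filters that keep a constant fraction of the dimensions, derandomization needs $\tilde\Theta(d/\eta^2)$ models in the worst case, however they are trained. The result is asymptotic, and we have not optimized its logarithmic factors. It does not conflict with the gains that Ahmadi et al. observe on CIFAR-10. We leave open filters of rank $o(d)$, superpolynomially small margins, and aggregation rules other than thresholded sums.

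## References

- S. Ahmadi, S. Bhandari, A. Blum, C. Dan, P. Jain. Distributional adversarial loss. arXiv:2406.03458, 2024.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
- A. Daniely. Depth separation for neural networks. COLT, 2017.
- M. Dong, C. Xu. Adversarial robustness via random projection filters. CVPR, 2023.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- R. Gheissari, A. Jagannath. On the spectral gap of spherical spin glass dynamics. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.
- L. Gnecco Heredia et al. On the role of randomization in adversarially robust classification. NeurIPS, 2023.
- J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NeurIPS, 2002.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- A. Levine, S. Feizi. Improved, deterministic smoothing for $\ell_1$ certified robustness. ICML, 2021.
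- B. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Math. J.*, 1975.
- K. Lucas et al. Randomness in ML defenses helps persistent attackers and hinders evaluators. arXiv:2302.13464, 2023.
- S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019.
- A. Montanari, D. Reichman, O. Zeitouni. On the limitation of spectral methods. NeurIPS, 2015.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

## Appendix A: Missing Proofs

### A.1 Standard Facts

For the concentration inequalities below, see Ledoux (2001).

**(F1) Overlaps.** Let $q$ be the inner product of two independent uniform unit vectors in $\mathbb R^n$. Then $\mathbb Ee^{sq}\le e^{s^2/(2n)}$. Since $\lambda^2=o(d)$, Cauchy–Schwarz gives, for $n\ge d/10$,
$$\mathbb Ee^{\lambda^2|q|^j}-1\le\lambda^2\,\mathbb E\big[|q|^je^{\lambda^2q^2}\big]\le Cd^{1-j/2}.\tag{2}$$

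**(F2) Rotations.** If $g$ is $L$-Lipschitz on $SO(d)$ in Frobenius norm, then $\Pr[|g-\mathbb Eg|>u]\le2e^{-cdu^2/L^2}$ under Haar measure. A random filter is $OP_0O^\top$ for a fixed filter $P_0$, and $O\mapsto OP_0O^\top v$ is $2\|v\|$-Lipschitz. In particular,
$$\Pr\big[\|Pv\|^2<\|v\|^2/20\big]\le2e^{-cd}.\tag{3}$$

**(F3) Bakry–Émery criterion.** Let $d\mu\propto e^Wd\nu$, where the second derivative of $W$ along every unit-speed great circle is at most $d/2-2$. Then $\mathbb E_\mu e^{s(g-\mathbb E_\mu g)}\le e^{s^2/d}$ for every 1-Lipschitz $g$ and real $s$. Apply this to $g=\operatorname{dist}(\cdot,G)$ at $s=\pm dr/4$ and multiply the two bounds. This gives
$$\mu(G)\,\mu(F)\le e^{-dr^2/8}\quad\text{whenever }\operatorname{dist}(F,G)\ge r.\tag{4}$$

**(F4) Polynomials.** A homogeneous polynomial $Q$ of degree $p$ is a trigonometric polynomial of degree at most $p$ on each great circle. By Bernstein's inequality, its first two derivatives there are at most $p\|Q\|_\infty$ and $p^2\|Q\|_\infty$ in absolute value. Adding the radial derivative gives
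$$\|\nabla Q(z)\|\le2p\|Q\|_\infty\|z\|^{p-1}.\tag{5}$$
Moreover, $\|Q\|_\infty$ is at most twice the maximum of $|Q|$ on a geodesic $1/(2p)$-net, which can be taken of size $(Cp)^d$. Suppose $Q$ is random, and $Q(x)$ is centered Gaussian with variance at most $s^2$ for each unit $x$. A union bound gives
$$\Pr\big[\|Q\|_\infty>sp\sqrt d\big]\le2(Cp)^de^{-p^2d/8}\le e^{-d}.\tag{6}$$

### A.2 Proof of Lemma 1

Property (R1) is (6) with $s=1$.

For (R2), fix a unit vector $x$ and write
$$Px=ax+\sqrt{a(1-a)}\,u,\qquad a=\|Px\|^2.$$
Here $u$ is a uniform unit vector in $x^\perp$, independent of $a$. The tensor $m_a=\mathbb E_u(Px)^{\otimes p}-a^px^{\otimes p}$ is orthogonal to $x^{\otimes p}$. With $q$ as in (F1) for $n=d-1$, we therefore have
$$\|m_a\|^2=\mathbb E_q\big(a^2+a(1-a)q\big)^p-a^{2p}.$$
Odd moments of $q$ vanish. So for $a\ge1/20$,
$$\|m_a\|^2\le a^{2p}\big(\mathbb E\cosh(20pq)-1\big)\le Ca^{2p}p^2/d.$$
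For smaller $a$, use $\|m_a\|\le1$ and (3). Since $a_p\ge d^{-C}$, we obtain $\|\mathbb E_am_a\|\le Cpa_p/\sqrt d$. Now $\Phi-a_pH$ is a homogeneous polynomial of degree $p$ whose value at $x$ is $\langle J,\mathbb E_am_a\rangle$. Hence (6) gives (R2).

For (R3), we have $\mathbb EZ_y=1$, and $\operatorname{Var}Z_y=\mathbb Ee^{\lambda^2q^p}-1=o(1)$ by (2) with $n=d$. Also,
$$\mathbb E\int_{\{yH<\lambda/2\}}f_y\,d\nu=\Pr[N(\lambda,1)<\lambda/2]\le e^{-\lambda^2/8}.$$
Chebyshev's and Markov's inequalities finish the proof. ∎

### A.3 Proof of Lemma 2

Let $\pi$ be the nearest-point map onto the closed ball of radius $\sqrt\alpha(1+1/p)$ about the origin, and put $\beta=p^3\alpha^{p/2}$. On input $v$, the classifier computes
$$S=H(\pi(Pv))/\beta$$
and returns $\operatorname{sign}(S+N)$, where $N$ is uniform on $[-1,1]$. Fix an example $(x,y)$ and a point $v\in B(x,\rho)$.

*The mean.* By (R1) and (5), $|H(v)-H(x)|\le4p^2\sqrt d\,\rho\le\lambda/4$. Thus (R2) gives
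$$y\Phi(v)\ge a_p(\lambda/4-Cp^2)\ge\alpha^p\lambda/5.$$
By (F2), $\pi(Pv)\ne Pv$ has probability at most $2e^{-cd/p^2}$. This is smaller than any inverse polynomial, so (1) gives
$$y\,\mathbb ES\ge\frac{\alpha^p\lambda}{6\beta}=\frac{\alpha^{p/2}\sqrt d}{6p^7}\ge\frac{\eta p}{6}\ge8\eta.$$

*The fluctuations.* By (5), $H$ is $Cp^2\sqrt d\,\alpha^{p/2}$-Lipschitz on the range of $\pi$. Hence (F2) shows that $\xi=y(S-\mathbb ES)$ satisfies
$$\Pr[|\xi|>u]\le2e^{-cp^2u^2}.$$

Given $S$, the expected product of $y$ and the prediction is at least
$$\min(yS,1)\ge\min(3\eta+\xi,1)\ge3\eta+\xi-(\xi-1/4)_+.$$
The mean of the right side is at least $3\eta-Ce^{-cp^2}$, which gives the stated advantage. If $\eta=1/4$, then $y\,\mathbb ES\ge2$, so an error requires $\xi\le-1$. ∎

### A.4 Proof of Lemma 3

*Construction.* Expand $x^{\otimes p}=(P_ix+(I-P_i)x)^{\otimes p}$. Let $E_i(x)$ be the sum of the terms with fewer than $j$ factors equal to $(I-P_i)x$. Set
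$$U=\operatorname{span}\{E_i(x):i\le t,\ x\in\mathbb R^d\},$$
and let $\Pi$ be the orthogonal projection onto $U^\perp$. Define
$$\phi(x)=\Pi x^{\otimes p},\qquad w_y(x)=\exp\!\Big(y\lambda\langle J,\phi(x)\rangle-\tfrac12\lambda^2\|\phi(x)\|^2\Big).$$
Then
$$\mathbb E_Jw_y(x)=1,\qquad\mathbb E_J[w_y(x)w_y(x')]=e^{\lambda^2\langle\phi(x),\phi(x')\rangle}.$$

*Step 1: each filter sees an almost uniform density.* Fix $i$, and let $\ell_i(z)=\mathbb E_\nu[w_y(x)\mid P_ix=z]$. Draw $x,x'$ independently from $\nu$ conditioned on having projection $z$. Put $\psi(x)=x^{\otimes p}-E_i(x)$, so that $\phi=\Pi\psi$. For each integer $n\ge0$,
$$\mathbb E\langle\phi(x),\phi(x')\rangle^n=\big\|\Pi^{\otimes n}\,\mathbb E\psi(x)^{\otimes n}\big\|^2\le\big\|\mathbb E\psi(x)^{\otimes n}\big\|^2=\mathbb E\langle\psi(x),\psi(x')\rangle^n.$$
Let $a=\|z\|^2$. The components of $x$ and $x'$ in $\ker P_i$ have inner product $(1-a)q$, with $q$ as in (F1) in dimension $d-k$. Thus
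$$|\langle\psi(x),\psi(x')\rangle|=\Big|\sum_{l\ge j}\binom pl a^{p-l}(1-a)^lq^l\Big|\le|q|^j.$$
Summing the exponential series and applying (2) gives $\mathbb E_J(\ell_i(z)-1)^2\le Cd^{1-j/2}$. Consequently
$$\Delta_y:=\frac1t\sum_i\int|\ell_i(P_ix)-1|\,d\nu(x)$$
has mean at most $Cd^{1/2-j/4}=C\theta d^{-3/2}$. With probability $1-O(d^{-3/2})$, we have $\Delta_y\le\theta/8$ for both labels. On this event, $\int w_y\,d\nu\le2$.

*Step 2: close filters.* Apply (6) and (5) to $\langle J,\phi(x)\rangle$. Also note that $\|\phi(x)\|^2$ is $2p$-Lipschitz on the unit ball. With probability $1-e^{-d}$, it follows that $\log w_y$ has Lipschitz constant at most $2\lambda p^2\sqrt d+\lambda^2p\le d$. Therefore
$$|w_y(O_ix)-w_y(x)|\le2d\kappa\,w_y(x).$$
For any head $g_i$, rotation invariance of $\nu$ gives
$$\int g_i(O_iP_iO_i^\top x)\,(w_y(x)-1)\,d\nu=\int g_i(O_iP_ix)\,(w_y(O_ix)-1)\,d\nu.$$
The average of these integrals over $i$ has absolute value at most $\Delta_y+4d\kappa\le\theta/4$. This proves (a).

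*Step 3: little was removed.* Let $s(x)=\|(I-\Pi)x^{\otimes p}\|$. In a basis adapted to $P_i$, the nonzero entries of $E_i(x)$ are degree-$p$ monomials with fewer than $j$ factors from the last $d-k$ variables. Counting them, and using $p^2=o(d)$, gives
$$\dim U\le t\sum_{l<j}\frac{(k+p)^{p-l}d^l}{(p-l)!}\le2t(10p)^j\alpha^p\binom dp.$$

Write $x^{\otimes p}=m(x)+e(x)$, where $m(x)$ keeps the entries with $p$ distinct indices. A union bound over pairs of positions gives
$$\mathbb E_\nu\|e(x)\|^2\le\binom p2\,\mathbb E_\nu\sum_lx_l^4\le\frac{3p^2}{2d}.$$
Next, $m(x)=\sum_{|A|=p}\sqrt{p!}\,\big(\prod_{l\in A}x_l\big)u_A$ for fixed orthonormal tensors $u_A$. By symmetry, these coefficients are orthogonal in $L^2(\nu)$ and have equal second moments. Those moments sum to at most one. Hence $\mathbb E_\nu\|(I-\Pi)m(x)\|^2\le\dim U/\binom dp$. Combining these bounds with (1) and $2K>j+16$ gives
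$$\mathbb E_\nu s^2\le4t(10p)^j\alpha^p+\frac{3p^2}{d}\le Cp^{j+16}\,\frac{1+\eta^2t}{d}\le\frac{r^2}4.$$
The function $s$ is $p$-Lipschitz. So (F3) with $W=0$ yields $\nu(s>r)\le e^{-cdr^2/p^2}$.

*Step 4: comparison with the true classes.* Factor $f_y=w_yv_y$, where
$$v_y(x)=\exp\!\Big(y\lambda\langle J,(I-\Pi)x^{\otimes p}\rangle-\tfrac12\lambda^2s(x)^2\Big).$$
For fixed $x$, the variables $w_y(x)$ and $v_y(x)$ are independent, and $\mathbb E_J[1/v_y(x)]=e^{\lambda^2s(x)^2}$. Since $\lambda^2r^2\le T/2$,
$$\mathbb E_J\int_{\{v_y<e^{-T}\}}w_y\,d\nu\le\nu(s>r)+e^{-T+\lambda^2r^2}\le e^{-cdr^2/p^2}+e^{-T/2}.$$
This is smaller than any inverse polynomial, because $dr^2\ge(\log d)^{2K}$. By Markov's inequality, the integral is at most $\theta/16$ for both labels with probability at least $1-d^{-2}$. Outside $\{v_y<e^{-T}\}$ we have $w_y\le e^Tf_y$, which proves (b).

The failure probabilities in the four steps sum to less than $1/d$. ∎

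### A.5 Proof of Lemma 4

Let $G_y$ be the closed set of unit vectors $x$ such that $yV\ge\theta$ throughout $B(x,r)$. Suppose the loss is below $1/2-1/d$. Then each class has robust accuracy above $2/d$, so (R3) gives $\mu_y(G_y)\ge1/d$ for both labels.

By (R1) and (F4), the second derivative of $y\lambda H$ along great circles is at most $\lambda p^3\sqrt d=d/p$. So (4) applies to $\mu_y$. The set $F_y$ of unit vectors at distance at least $r$ from $G_y$ therefore has $\mu_y(F_y)\le de^{-2T}$. Lemma 3(b) gives
$$\int_{F_y}w_y\,d\nu\le\theta/16+2de^{-T}\le\theta/8.$$

Outside $F_y$ we have $yV\ge\theta$. Lemma 3(a), applied to the constant ensemble, gives $\int w_y\,d\nu\ge1-\theta/4$. Hence
$$\int yVw_y\,d\nu\ge\theta(1-\theta/4-\theta/8)-\theta/8>\theta/2.$$
Applying Lemma 3(a) to $V$ now gives $y\int V\,d\nu>\theta/4$ for both $y=+1$ and $y=-1$, a contradiction. ∎

### A.6 Proof of Theorem 1

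The orthogonal group has a $\kappa$-net of size at most $(3/\kappa)^{d^2}$ in operator norm. Conjugating a fixed filter by its elements gives a finite set of filters. Let $\mathcal N$ consist of all tuples of these filters of length at most $d/\eta^2$. Then $\log|\mathcal N|\le d^C$, and every ensemble of size at most $d/\eta^2$ is close to a tuple in $\mathcal N$.

Draw $J_1,\dots,J_M$ independently, each conditioned on being regular, where $M=\lceil d^2\log(2|\mathcal N|)\rceil$. For a fixed tuple, each $J_m$ violates the conclusion of Lemma 3 with probability at most $2/d$. By Hoeffding's inequality, more than $3M/d$ of them do so with probability at most $e^{-2M/d^2}<1/|\mathcal N|$. Fix tensors for which this happens for no tuple.

Choose centers $c_1,\dots,c_M$ of norm at most $40$, with pairwise distances at least $20$. A maximal such packing has at least $2^d\ge M$ points. Let $\mathcal D$ draw a uniform index $m$, draw $(x,y)\sim\mathcal D_{J_m}$, and output $(c_m+x,y)$.

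*Part 1.* Given $x'$, the classifier selects the index $m$ minimizing $\|P(x'-c_m)\|$. It then runs the classifier of Lemma 2 for $J_m$ on $x'-c_m$. Every allowed perturbation is within $2$ of its own center and at least $18$ from the others. By (3), the selected index is wrong with probability at most $2Me^{-cd}$. Both this quantity and $e^{-cp^2}$ are $d^{-\Omega(\log d)}=o(\eta)$. So Lemma 2 gives Part 1.

*Part 2.* Let $V$ have size $t\le d/\eta^2$. Each function $V(c_m+\cdot)$ is an ensemble with the same filters, so all of them are close to a single tuple in $\mathcal N$. Lemma 4 applies to at least a $1-3/d$ fraction of the indices. Therefore
$$L_{r_t,\theta}(V)\ge\Big(1-\frac3d\Big)\Big(\frac12-\frac1d\Big)\ge\frac12-\frac3d.$$
Majority votes are covered because $\theta\le1/(4t)$ in this range.

If $t>d/\eta^2$, then $r_t>1$. Every example can then be moved to its center, so any deterministic classifier has robust loss at least $1/2$. ∎

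### A.7 Proof of Theorem 2

Let $h_P(z)\in[-1,1]$ be the classifier's expected prediction given the filter $P$ and the projected input $z$. Put $\sigma=\rho/(4\sqrt d)$ and define
$$g_P(z)=\mathbb E_{G\sim N(0,I)}\,h_P(z+\sigma PG).$$
Fix an example $(x,y)$ on which the classifier has advantage $\eta$. Define
$$A(v)=y\,\mathbb E_Ph_P(P(x+v)),\qquad\hat A(v)=\frac yt\sum_ih_{P_i}(P_i(x+v)).$$
We have $A\ge2\eta$ on $B(0,\rho)$, and $\Pr[\|\sigma G\|\ge\rho/2]\le e^{-d/2}\le\eta/4$. Thus
$$\mathbb E_GA(u+\sigma G)\ge3\eta/2\qquad\text{for }\|u\|\le\rho/2.\tag{7}$$

(a) Use the heads $g_{P_i}$. Hoeffding's lemma gives $\mathbb Ee^{\eta t(A(v)-\hat A(v))}\le e^{\eta^2t/2}$ for each $v$. So with probability at least $1-\delta^2$ over the filters,
$$\mathbb E_Ge^{\eta t(A-\hat A)(\sigma G)}\le e^{\eta^2t/2}/\delta^2.$$
Recall the Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^F$. Take $Q=N(u,\sigma^2I)$ and $Q_0=N(0,\sigma^2I)$. Simultaneously for all $\|u\|\le r$, it gives
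$$\mathbb E_G(A-\hat A)(u+\sigma G)\le\frac\eta2+\frac{8dr^2/\rho^2+2\log(1/\delta)}{\eta t}\le\eta.$$
With (7), this yields $yV(x+u)=\mathbb E_G\hat A(u+\sigma G)\ge\eta/2$.

(b) Use the heads $\operatorname{sign}(g_{P_i}-\tau_i)$, with independent uniform thresholds $\tau_i\in[-1,1]$. Take a $\sigma\eta/2$-net of $B(x,\rho/2)$ of size at most $(1+8\sqrt d/\eta)^d$. At each net point $x'$, (7) gives
$$\Pr\big[y(g_{P_i}(P_ix')-\tau_i)>\eta/2\big]\ge\frac12+\frac\eta2.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta^2$ a strict majority of the indices satisfy this event at every net point. Gaussian smoothing makes $x'\mapsto g_P(Px')$ a $1/\sigma$-Lipschitz function. Hence the vote is correct throughout the ball.

In both cases, Markov's inequality shows that these failures affect more than a $\delta$ mass of examples with probability at most $\delta$. Adding the exceptional mass $\epsilon$ completes the proof. ∎

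### A.8 Proof of Proposition 3

Almost every filter $P$ has a kernel vector $u$ with $u_1=2$. Since
$$P(e_1+\sigma z)=P\big(-e_1+(2e_1-u)+\sigma z\big)$$
and $2e_1-u\in e_1^\perp$, the projected classes have total variation distance at most $\|u\|/\sigma$. Bounded convergence over $P$ proves the first claim.

For almost every pair of filters, we can write $e_1=a_1-a_2$ with $a_i$ in the range of $P_i$. Put $L=(\|a_1\|+3)/\delta$. Let $s(u)$ be the fractional part of $u/L+\varphi$, where $\varphi$ is uniform on $[0,1]$. Use the heads $s(\langle a_1,\cdot\rangle)$ and $-s(\langle a_2,\cdot\rangle)$.

For $x'\in B(x,1/2)$, both $\langle a_1,x'\rangle$ and $\langle a_2,x'\rangle$ lie within $(\|a_1\|+3)/2$ of $\langle a_1,x\rangle$. This interval contains a jump of $s$ with probability at most $\delta$ over $\varphi$. When it contains none,
$$yV(x')=\frac{yx_1'}{2L}\ge\frac1{4L}.$$
Some fixed $\varphi$ therefore gives loss at most $\delta$ with $\theta=1/(4L)$. ∎
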